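\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\St}{\mathcal{S}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\X}{\mathcal{X}}

\title{Response tables for POMDPs, and a short proof that underlying deterministic environments exist}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Armstrong showed that, over a finite horizon, every Partially Observable Markov Decision Process (POMDP) has the same counterfactuals as one in which only the initial state is random.
This paper gives a simpler proof.
The new state is a table of the observation that each sequence of actions would produce; observing reads the first entry, and acting shifts the table.
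The original POMDP is never simulated, and the verification is one identity.
The same tables give a short proof of Armstrong's universality theorem for pure learning processes.
\end{abstract}

\section{Introduction}

In a POMDP \citep{kaelbling}, chance can intervene on every turn.
\citet[Theorem~7]{armstrong} proved that, for any horizon $m$, all of this chance can be moved into the initial state of another finite POMDP.
The two are \emph{counterfactually equivalent}: any number of agents who share the same chance outcomes have the same joint distribution of histories in both.

Armstrong's proof, the only one I know of for this statement, builds a simulator.
Its state holds the original state, a clock, and a record of all chance outcomes.
The proof then sets up a bijection between the records of the original and certain records of the simulator, checks that it preserves probability, compares the two environments turn by turn, and carries the joint probabilities across the bijection.

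This paper does without the simulator.
An agent's history depends on the environment only through a table that assigns an observation to each sequence of actions.
These tables are themselves the states of a deterministic environment, in which the state $x$ produces the table $x$.
So it is enough to start that environment from the right distribution.
There is no product state space, clock, bijection, or comparison of two runs, and the last turn needs no separate transition rule.
The result is also slightly stronger, since one pair of transition and observation functions serves all POMDPs with the given actions, observations and horizon.

The ingredients are classical.
The tables are a sequential form of the response functions of \citet{balke}, and resemble the trajectory trees of \citet{kearns}.
Using functions on words as the states of a machine, with shifts as transitions, is a standard construction in automata theory \citep{nerode,brzozowski,rutten}.
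\citet{ng} already moved randomness into the initial state, by storing there a sequence of real numbers that is shifted on each turn, and \citet{buesing} give a related representation by structural causal models.
Those two constructions use continuous noise, and need not preserve the joint probabilities considered here.
Priors over all deterministic environments appear in \citet{pitfalls}.
What this paper adds is the observation that the automaton of tables proves Armstrong's theorem directly.
No result from these works is assumed.

\section{Setup and notation}

Rewards play no part, so an \emph{environment} is a tuple $\mu=(\St,\Ac,\Ob,T,O,T_0)$ made of
\begin{itemize}
\item finite non-empty sets $\St$, $\Ac$, $\Ob$ of states, actions and observations,
\item transition probabilities $T(s'\mid s,a)$ and observation probabilities $O(o\mid s)$,
\item a distribution $T_0$ for the initial state.
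\end{itemize}
It is \emph{deterministic} if all the $T(\cdot\mid s,a)$ and $O(\cdot\mid s)$ are point masses, in which case $T$ and $O$ are written as functions.
This places no restriction on $T_0$.

A \emph{history} of length $t$ is a sequence $h=o_0a_1o_1\ldots a_to_t$, and $h_k$ is its initial segment ending in $o_k$.
A \emph{policy} $\pi$ gives a distribution $\pi(\cdot\mid h)$ on actions for each history $h$.
A \emph{word} is a finite sequence of actions, and $\varepsilon$ is the empty word.
The horizon $m\geq 0$ is arbitrary, and fixed throughout.

\section{Counterfactual equivalence and response tables}

\subsection{Counterfactual equivalence}

The next two definitions are Armstrong's.
The first settles every chance event in advance, so that several agents can face the same outcomes.

\begin{definition}[Environment policy]
An environment policy for $\mu$ is a triple $e=(\widehat T_0,\widehat T,\widehat O)$, with $\widehat T_0\in\St$, $\widehat T:\St\times\Ac\times\{1,\ldots,m\}\to\St$ and $\widehat O:\St\times\{0,\ldots,m\}\to\Ob$.
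Its probability $\mu(e)$ is obtained by drawing all entries independently:
\begin{equation}\label{eq:draw}
\widehat T_0\sim T_0,\qquad \widehat T(s,a,k)\sim T(\cdot\mid s,a),\qquad \widehat O(s,k)\sim O(\cdot\mid s).
\end{equation}
\end{definition}

Under $e$, the actions $a_1,a_2,\ldots$ lead through the states $s_0=\widehat T_0$ and $s_k=\widehat T(s_{k-1},a_k,k)$, and the observation on turn $k$ is $\widehat O(s_k,k)$.
Write $\mu(h\mid e,\pi)$ for the probability of the history $h$ when the actions are chosen by $\pi$.

\begin{definition}[Counterfactual equivalence]
Environments $\mu$ and $\mu^*$ with the same actions and observations are $m$-counterfactually equivalent if
\begin{equation}\label{eq:cf}
\sum_{e}\mu(e)\prod_{i=1}^n\mu(h^i\mid e,\pi^i)
=\sum_{e^*}\mu^*(e^*)\prod_{i=1}^n\mu^*(h^i\mid e^*,\pi^i)
\end{equation}
for all $n$, all policies $\pi^1,\ldots,\pi^n$, and all histories $h^1,\ldots,h^n$ of length at most $m$.
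The sums run over the environment policies for $\mu$ and for $\mu^*$.
\end{definition}

\subsection{Response tables}

Most of an environment policy is invisible to the agents.
A table keeps only the visible part.

\begin{definition}[Table]
A table is a function from words to observations that ignores all letters after the $m$-th.
The set $\X$ of tables is finite.
The table $x_e$ of an environment policy $e$ sends each word $w$ of length at most $m$ to the last observation made when $w$ is played under $e$.
Let $\rho_\mu$ be the distribution of $x_e$ when $e$ is drawn as in \eqref{eq:draw}.
\end{definition}

A history $h=o_0a_1o_1\ldots a_to_t$ with $t\leq m$ occurs exactly when the agent picks its actions and the table returns its observations.
That is,
\begin{equation}\label{eq:history}
\mu(h\mid e,\pi)=\prod_{k=1}^t\pi(a_k\mid h_{k-1})\ \prod_{k=0}^t\mathbf 1\big[x_e(a_1\ldots a_k)=o_k\big].
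\end{equation}

\section{Examples}\label{sec:examples}

Take $m=1$ and the environment $\mu$ of \citet[Figure~1]{armstrong}.
It has five states, all directly observed, and two actions $a^0$ and $a^1$.
From the initial state $s_0$, the action $a^i$ leads to $s^{i0}$ or $s^{i1}$ according to a fair coin.
A table amounts to a triple $(x(\varepsilon),x(a^0),x(a^1))$.
The two actions use independent coins, so $\rho_\mu$ is uniform on the four tables
\[
x^{jk}=(s_0,s^{0j},s^{1k}),\qquad j,k\in\{0,1\}.
\]

In Armstrong's variant $\mu''$ (his Figure~3), one hidden coin decides the outcome of both actions, so $\rho_{\mu''}$ is uniform on $x^{00}$ and $x^{11}$.
A lone agent sees no difference.
But two agents playing $a^0$ and $a^1$ observe $s^{00}$ and $s^{11}$ with probability $1/4$ in $\mu$, and never in $\mu''$.
A deterministic replacement for $\mu$ must therefore preserve the joint distribution of the entries of the table.

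\section{Underlying deterministic environment}

Here is the main theorem, with the new proof.

\begin{theorem}[Armstrong]\label{thm:main}
For every $m$ and every environment $\mu$, some deterministic environment $\mu^*$ is $m$-counterfactually equivalent to $\mu$.
\end{theorem}

\begin{proof}
By \eqref{eq:history}, the two sides of \eqref{eq:cf} are the expectations of the same function on $\X$, under $\rho_\mu$ and $\rho_{\mu^*}$.
So it suffices to arrange that $\rho_{\mu^*}=\rho_\mu$.

For a table $x$ and a word $w$, write $x(w\,\cdot)$ for the function $u\mapsto x(wu)$.
This also ignores all letters of $u$ after the $m$-th, so it is a table.
Define $\mu^*$ by
\[
\St^*=\X,\qquad T_0^*=\rho_\mu,\qquad T^*(x,a)=x(a\,\cdot),\qquad O^*(x)=x(\varepsilon).
\]
As $\mu^*$ is deterministic, its only random draw in \eqref{eq:draw} is the initial state $x\sim\rho_\mu$.
Playing $w$ from $x$ leads to the state $x(w\,\cdot)$, where the observation is $x(w\varepsilon)=x(w)$.
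So the resulting table is $x$ itself, and $\rho_{\mu^*}=\rho_\mu$.
\end{proof}

Once $\Ac$, $\Ob$ and $m$ are given, only $T_0^*$ depends on $\mu$.

The set $\X$ can be very large, but its unreachable states may be discarded.
A reachable state $x_e(w\,\cdot)$ is determined by $e$, the turn $k=\min(|w|,m)$, and the state of $\mu$ on that turn.
So what remains is never larger than Armstrong's state space, which consists of all such triples.
For the $\mu$ of Section~\ref{sec:examples}, what remains is the four tables $x^{jk}$ and the four constant tables with values $s^{ij}$.
This is the eight-state environment that Armstrong gives separately (his Figure~4) as an economical alternative to his general construction.

\subsection{Universality of the underlying deterministic environment}

Armstrong's second theorem (his Theorem~9) says that all deterministic replacements for $\mu$ allow the same things to be learnt.
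It follows from the converse of the first step above.

\begin{proposition}\label{prop:converse}
If $\mu$ and $\mu^*$ are $m$-counterfactually equivalent, then $\rho_\mu=\rho_{\mu^*}$.
\end{proposition}

\begin{proof}
Fix a table $x$, and take one agent for each word $w=a_1\ldots a_m$.
Its policy plays $w$ whatever it observes, and its history has the actions $w$ and the observations $o_k=x(a_1\ldots a_k)$, for $0\leq k\leq m$.
Every word of length at most $m$ is a prefix of some such $w$.
So by \eqref{eq:history}, the products in \eqref{eq:cf} are $\mathbf 1[x_e=x]$ and $\mathbf 1[x_{e^*}=x]$, and \eqref{eq:cf} reads $\rho_\mu(x)=\rho_{\mu^*}(x)$.
\end{proof}

For an environment $\nu$, let $\nu(s_0=s\mid h)$ be the posterior probability of the initial state $s$.
It is computed under any policy that gives $h$ positive probability, and is taken to be $0$ if there is no such policy.

\begin{definition}[Pure learning process]
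A function $P$ on histories of length at most $m$ is \emph{represented} in $\nu$ if there are constants $p_s\in[0,1]$, one for each state of $\nu$, such that
\[
P(h)=\sum_s p_s\,\nu(s_0=s\mid h)\qquad\text{for all such } h.
\]
It is a pure learning process on $\mu$ if it is represented in some deterministic environment that is $m$-counterfactually equivalent to $\mu$.
\end{definition}

\begin{theorem}[Armstrong]
A pure learning process on $\mu$ is represented in every deterministic environment that is $m$-counterfactually equivalent to $\mu$.
\end{theorem}

\begin{proof}
In any such environment $\nu$, the initial state $s$ determines the table $x_s$, whose distribution is $\rho=\rho_\mu$ by Proposition~\ref{prop:converse}.
Let $C_h$ be the set of tables for which the second product in \eqref{eq:history} equals $1$.
The first product cancels in Bayes' rule, so for any constants $p_s$,
\begin{equation}\label{eq:bayes}
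\sum_s p_s\,\nu(s_0=s\mid h)=\frac{\sum_{x\in C_h}q(x)}{\rho(C_h)},
\qquad\text{where }\ q(x)=\sum_{s:\,x_s=x}p_s\,\nu(s_0=s).
\end{equation}
Both sides are read as $0$ when $\rho(C_h)=0$.
Thus the represented function depends only on $q$.

Take $q$ from one representation of the given process; then $0\leq q\leq\rho$.
In any other such environment, put $p_s=q(x_s)/\rho(x_s)\in[0,1]$, with $0/0=0$.
The states with table $x$ have total initial probability $\rho(x)$, so these constants give the same $q$ in \eqref{eq:bayes}, and hence the same process.
\end{proof}

Proposition~\ref{prop:converse} also shows that every deterministic replacement for $\mu$ needs a separate initial state for each table in the support of $\rho_\mu$.
So the environment of Theorem~\ref{thm:main} has the fewest possible initial states of positive probability.

\end{document}
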